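# Separation from the completely positive cone at fixed relative accuracy: quasi-NP-hardness and semidefinite lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of separating a doubly nonnegative $m\times m$ matrix from the completely positive cone, with accuracy measured relative to the Frobenius norm. For some constant $C$, it is NP-hard to distinguish completely positive matrices from doubly nonnegative matrices at an angle of at least $(\ln m)^{-C}$ from that cone. For every fixed angle below $45^\circ$, the same task has no quasi-polynomial-time algorithm unless every problem in NP has one. We also prove an unconditional bound. For some $c>0$ and all large $m$, every semidefinite inner approximation of the copositive cone of size at most $\exp(\exp((\ln m)^c))$ fails to cut off some doubly nonnegative matrix at such a fixed angle or more.

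**Keywords:** Copositive programming, completely positive matrices, cutting planes, hardness of approximation, semidefinite representations

## 1 Introduction

Let $\mathbb S^m$ be the space of real symmetric $m\times m$ matrices, with the trace inner product and the Frobenius norm $\|\cdot\|$. Write $\mathcal{CP}$ for the cone of completely positive matrices, which are the sums of matrices $xx^\top$ with $x\ge0$. Its dual $\mathcal{COP}$ is the cone of copositive matrices. A matrix is doubly nonnegative if it is positive semidefinite and entrywise nonnegative. For such a matrix $Y$, we consider the problem

$$\min\{\langle Y,X\rangle:\ \|X\|\le1,\ X\in\mathcal{COP}\}.\tag{1}$$

A feasible $X$ with negative objective value is a cut separating $Y$ from $\mathcal{CP}$.

Berman, Dür and Shaked-Monderer [4] list the construction of such cuts as an open problem. Badenbroek and de Klerk [2] approach (1) by simulated annealing, and report normalized optimal values for $m=6$ with tolerance $10^{-3}$. Their analysis of annealing gives a polynomial number of membership oracle calls, but for (1) each call solves a mixed integer program. This leaves open whether any efficient method can solve (1) to a fixed accuracy when $\|Y\|=1$.

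The known hardness results do not answer this question. Murty and Kabadi [22] proved that testing copositivity is co-NP-complete. Dickinson and Gijben [10] proved that weak membership is NP-hard for both cones, but there the tolerance is part of the input and shrinks rapidly with $m$.

At fixed accuracy, some closely related problems are tractable. Bomze and de Klerk [7] gave a polynomial-time approximation scheme for quadratic optimization over the simplex. Brandão, Christandl and Yard [8] tested separability of quantum states to fixed absolute Frobenius error in quasi-polynomial time.

The situation for semidefinite approximations is similar. Bodirsky, Kummer and Thom [6] showed that $\mathcal{COP}$ has no exact semidefinite representation for $m\ge5$. Lee, Raghavendra and Steurer [20] proved size lower bounds for semidefinite relaxations of constraint satisfaction problems, and these were recently made exponential by Kothari and Lin [19] and in [13]. The usual copositive encodings of such problems, however, produce angles that are polynomially small in $m$. Moreover, Klep, Štrekelj and Zalar [18] found that suitable sections of $\mathcal{CP}$ and $\mathcal{COP}$ have comparable volume radii, which suggests that coarse approximations might be adequate.

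We show that problem (1) remains hard at a fixed, and quite coarse, accuracy.

### 1.1 Statement of Results

**Definition 1.** For nonzero $Y\in\mathbb S^m$, let $\sigma(Y):=\operatorname{dist}(Y,\mathcal{CP})/\|Y\|$.

The optimal value of (1) is $-\sigma(Y)\|Y\|$. For doubly nonnegative $Y$, the number $\sigma(Y)$ is the sine of the angle between $Y$ and $\mathcal{CP}$.

**Theorem 2.** *There is a constant $C$ such that the following promise problems, for nonzero rational matrices in $\mathbb S^m$, are NP-hard under polynomial-time many-one reductions.*

1. *Given a doubly nonnegative $Y$, accept if $Y\in\mathcal{CP}$ and reject if $\sigma(Y)\ge(\ln m)^{-C}$.*
2. *Given $X$, accept if $\operatorname{dist}(X,\mathcal{COP})\ge(\ln m)^{-C}\|X\|$ and reject if $X\in\mathcal{COP}$.*

Let QP be the class of problems solvable in deterministic quasi-polynomial time, that is, time $\exp((\ln n)^{O(1)})$ on inputs of length $n$. Our main result covers every fixed angle below $45^\circ$.

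**Theorem 3.** *Fix $\epsilon\in(0,1/\sqrt2)$. Unless $\mathrm{NP}\subseteq\mathrm{QP}$, no deterministic quasi-polynomial-time algorithm distinguishes completely positive matrices from doubly nonnegative matrices $Y$ with $\sigma(Y)\ge1/\sqrt2-\epsilon$. In particular, under this assumption no such algorithm computes the optimal value of (1) to within $0.35\|Y\|$.*

For semidefinite programming, the complexity assumption can be removed.

**Definition 4.** A convex cone $\mathcal K\subseteq\mathbb S^m$ has *semidefinite size* at most $N$ if it is an affine image of an affine section of the cone of $N\times N$ positive semidefinite matrices.

**Theorem 5.** *There is a constant $c>0$ such that the following holds for every $\epsilon\in(0,1/\sqrt2)$ and all $m\ge m_0(\epsilon)$. Let $\mathcal K\subseteq\mathcal{COP}$ be a convex cone of semidefinite size at most $\exp(\exp((\ln m)^c))$. Then there is a doubly nonnegative $Y\in\mathbb S^m$ with*

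$$\sigma(Y)\ge1/\sqrt2-\epsilon\qquad\text{and}\qquad\langle Y,X\rangle\ge0\quad\text{for all }X\in\mathcal K.$$

Thus $Y$ admits a deep copositive cut, while $\mathcal K$ supplies no cut at all. Level $r$ of Parrilo's hierarchy [23] has size at most $m^{r+2}$, so for large $m$ the theorem applies to all levels $r\le\exp((\ln m)^{c/2})$.

### 1.2 Outline of this paper

The main obstacle is dilution. A moment matrix for a constraint satisfaction problem on $n$ variables has $n^2$ blocks of comparable norm, whereas a sparse instance constrains only $O(n)$ of them. We must therefore move most of the norm onto constrained blocks while preserving complete positivity.

Section 2 collects the standard tools. Section 3 converts a system of equations into a table of pairwise marginals that can be written down without knowing a solution, and lays its constraints out on a Hamming graph. Section 4 contains the central step: random colors spread each distant block over many entries, which makes its norm negligible. Section 5 amplifies the resulting angle by tensor powers, proves Theorems 2 and 3, and gives a consequence for quantum separability. Theorem 5 is proved in Section 6.

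## 2 Preliminaries on cones and Boolean systems

For a convex cone $\mathcal K$ with dual $\mathcal K^*$, Moreau's decomposition gives

$$\operatorname{dist}(Y,\mathcal K^*)=\sup\{-\langle Y,X\rangle: X\in\mathcal K,\ \|X\|\le1\}.\tag{2}$$

For $\|Y\|=1$, it also gives

$$\max\{\langle Y,Z\rangle: Z\in\mathcal{CP},\ \|Z\|\le1\}=\sqrt{1-\sigma(Y)^2}.\tag{3}$$

Principal submatrices and Kronecker products of completely positive matrices are completely positive. In particular, padding $Y$ with zero rows and columns does not change $\sigma(Y)$.

Our reductions start from the following problem.

**Definition 6.** A *system of size $n$* consists of $n\ge2$ equations $f_j(z)=b_j$ over $\mathbb F_2$. Each $f_j$ is a multilinear polynomial in three distinct variables, and each variable occurs in at most six equations. The system is *$\gamma$-unsatisfiable* if every assignment fails at least $\gamma n$ equations.

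A clause with three literals is such an equation. The PCP theorem [1], in the bounded occurrence form of Feige [14], therefore gives the following.

**Theorem 7 ([1, 14]).** *For some $\gamma>0$, it is NP-hard to distinguish satisfiable systems from $\gamma$-unsatisfiable systems.*

We also use the classical rearrangeability theorem for switching networks, which follows from repeated edge coloring of regular bipartite multigraphs.

**Lemma 8 (see Beneš [3]).** *Every permutation of $\mathbb Z_M^D$ is a product of $2D-1$ permutations, each of which alters only one coordinate. The factors can be found in time polynomial in $M^D$.*

## 3 From Equations to Tables

Put $q:=2^{27}$ and $[q]:=\{1,\dots,q\}$.

**Definition 9.** A *table* on a finite set $V$ is a nonnegative symmetric matrix $y$ indexed by $V\times[q]$, in which the entries of each block $y_{vw}$ sum to one and each block $y_{vv}$ is diagonal. It is *realizable* if some random labeling $\lambda:V\to[q]$ satisfies

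$$y_{vw}(\alpha,\alpha')=\mathbb P\{\lambda(v)=\alpha,\ \lambda(w)=\alpha'\}\qquad\text{for all }v,w,\alpha,\alpha'.$$

A labeling $\lambda$ *violates* the pair $(v,w)$ if $y_{vw}(\lambda(v),\lambda(w))=0$.

To compute a table without knowing a solution, we make sure that two labels reveal nothing about it. This is the secret sharing idea behind the zero-knowledge proofs of Dwork et al. [12].

**Lemma 10.** *There is an absolute constant $\Delta$ with the following property. From a system of size $n$, one can compute in polynomial time a rational table on a set $V$ of size $30n$, and permutations $\pi_1,\dots,\pi_\Delta$ of $V$, such that:*

1. *If the system is satisfiable, the table is realizable.*
2. *If it is $\gamma$-unsatisfiable, every labeling violates $(v,\pi_i(v))$ for at least $\gamma n$ choices of $(v,i)$.*
3. *The set $V$ and the permutations do not depend on $b$. Each block depends on at most two coordinates of $b$. If all $f_j$ are linear, the norm of each block does not depend on $b$.*

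*Proof.* Write every variable as the sum of three new bits, its *shares*. For equation $j$, there are 27 ways to select one share of each of its three variables. Expanding $f_j$ gives

$$f_j(z)+b_j=\sum_{h=1}^{27}t_{jh},$$

where $t_{jh}$ depends only on the shares in selection $h$: assign each monomial, and the constant term, to one selection containing its variables. Introduce also a $27\times3$ matrix $F_j$ of new bits.

The set $V$ consists of 30 *views* for each equation. A row view contains row $h$ of $F_j$ and the three shares in selection $h$. A column view contains one column of $F_j$. A label of a view encodes an assignment to its bits. It is *valid* if the row sums to $t_{jh}$, or the column sums to zero, respectively. Unused labels are invalid.

For an unordered pair $\{v,w\}$, possibly with $v=w$, define $y_{vw}$ as the law of the two labels in the following experiment.

- Draw the shares occurring in $v$ or $w$ independently and uniformly.
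- For each equation to which $v$ or $w$ belongs, choose two columns of its matrix by a fixed rule, including any column that equals $v$ or $w$. Draw them independently and uniformly among the vectors with sum zero.
- Complete each row occurring in $v$ or $w$ with the unique bit that makes it valid.

This is a table, supported on pairs of valid labels that agree on common bits. A block involves at most two right-hand sides. For linear $f_j$, it is the uniform distribution on a coset of a subspace that does not depend on $b$.

Suppose that $z$ satisfies the system. Draw its shares uniformly subject to their sums. Then draw the $F_j$ independently and uniformly, subject to having row sums $t_{jh}$ and column sums zero. Since $\sum_h t_{jh}=0$, any two columns with sum zero extend uniquely to such a matrix. Hence any two columns are independent, uniform among the vectors with sum zero, and independent of the shares. Two views contain at most two shares of each variable, so the shares they contain are also independent and uniform. Every pair of views therefore has the law defined above, which proves part 1.

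Join two distinct views if they have a common bit. This graph does not depend on $b$, has bounded degree, and has no isolated vertices. Partition its edges into $\Delta$ matchings, and regard each as an involution fixing the unmatched views. This completes part 3.

Finally, given a labeling, read each share from one fixed view containing it, choosing arbitrarily if that label is invalid. This defines an assignment $z$. Suppose that no pair $(v,\pi_i(v))$ is violated for any view $v$ of equation $j$. Then these views have valid, mutually consistent labels that agree with the chosen shares. Summing $F_j$ by rows and by columns gives $f_j(z)=b_j$. This proves part 2. ∎

We next route the constraints through a Hamming graph, as is done in PCP constructions [11, 24]. Set

$$M:=\lceil\log_2(30n)\rceil,\qquad D:=\min\{d: M^d\ge30n\},\qquad R:=1+\Delta(2D-1).$$

Then $D\le M$ and $M^D\le30nM$. A *node* is a pair $(p,r)$, where $p\in\mathbb Z_M^D$ is its *address* and $r$ is one of $R$ *slots*.

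Given a table on the nodes and a labeling, call an address $p$ *faulty* if the labeling violates a pair $((p,r),(p',r'))$ in which $p'$ differs from $p$ in at most one coordinate.

**Lemma 11.** *From a system of size $n$, one can compute in polynomial time a table on the nodes that is realizable if the system is satisfiable. If the system is $\gamma$-unsatisfiable, then for every labeling at least a fraction $\gamma/(60\Delta M^2)$ of the addresses are faulty. The assertions about blocks in Lemma 10(3) remain valid.*

*Proof.* Identify $V$ with a subset of $\mathbb Z_M^D$. Treat the remaining addresses as copies of one fixed view, and let each $\pi_i$ fix them. Factor $\pi_i=\phi_{i,1}\cdots\phi_{i,2D-1}$ by Lemma 8.

Name the slots $0$ and $(i,t)$ for $1\le t\le2D-1$, and let $(i,0)$ also denote slot $0$. Let node $(p,(i,t))$ represent the view $\phi_{i,1}\cdots\phi_{i,t}(p)$. The block of two nodes is the block of the views they represent. This preserves realizability and the assertions about blocks.

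Fix a labeling of the nodes, and label each $p\in V$ as the node $(p,0)$ is labeled. For a pair $(p,i)$, put $p^{(2D-1)}=p$ and $p^{(t-1)}=\phi_{i,t}(p^{(t)})$. All nodes $(p^{(t)},(i,t))$ represent $\pi_i(p)$, and $p^{(0)}=\pi_i(p)$.

If no $p^{(t)}$ is faulty, these nodes all have the same label, because diagonal blocks are diagonal matrices. The pair $((p,0),(p,(i,2D-1)))$ is then not violated either. Hence $(p,\pi_i(p))$ is not violated.

For fixed $(i,t)$, the map $p\mapsto p^{(t)}$ is injective. Lemma 10(2) therefore gives at least $\gamma n/(2D\Delta)$ faulty addresses, out of at most $30nM$. ∎

## 4 From Tables to Matrices

Fix $\gamma>0$, and let $y$ be the table from Lemma 11. In this section, constants in exponents may depend on $\gamma$.

### 4.1 Localizing the Norm

Let $B$ be the matrix indexed by $\mathbb Z_M\times[M^2]$ with entries

$$B_{(a,s),(a',s')}=\begin{cases}1&\text{if }a=a',\ s=s',\\0&\text{if }a=a',\ s\ne s',\\M^{-2}&\text{if }a\ne a'.\end{cases}$$

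A *site* is a tuple $u=((p_1,s_1),\dots,(p_D,s_D))\in(\mathbb Z_M\times[M^2])^D$. We call $p$ its address and $s_i$ its $i$-th *color*. Its $i$-th coordinate is the pair $(p_i,s_i)$.

An *index* is a triple $(u,r,\alpha)$ consisting of a site, a slot and a label. The number of indices is

$$m=M^{3D}Rq=n^{O(1)}.$$

Define the nonnegative matrix $Y\in\mathbb S^m$ by

$$Y_{(u,r,\alpha),(u',r',\alpha')}:=(B^{\otimes D})_{uu'}\;y_{(p,r),(p',r')}(\alpha,\alpha').\tag{4}$$

**Lemma 12.** *We have $\operatorname{tr}Y=m/q$ and $\|Y\|^2\le eRm$. If $y$ is realizable, then $Y\in\mathcal{CP}$.*

*Proof.* Every diagonal block of $y$ has trace one, which gives the trace of $Y$. Every block of $y$ has norm at most one, and each row of $B$ has squared norm $1+(M-1)/M^2$. Since $D\le M$,

$$\|Y\|^2\le R^2\|B\|^{2D}\le R^2M^{3D}(1+1/M)^D\le eRm.$$

Let $\lambda$ realize $y$. Independently, draw uniformly random functions $c_1,\dots,c_D:\mathbb Z_M\to[M^2]$. Let $x$ indicate the indices satisfying $s_i=c_i(p_i)$ for all $i$ and $\alpha=\lambda(p,r)$. Then $Y=M^{2D}\,\mathbb E[xx^\top]$. ∎

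The norm of $Y$ is now within a polylogarithmic factor of the norm of its diagonal. We can therefore look for a cut with few nonzero entries in each row.

Two indices $\xi,\eta$, possibly equal, *conflict* if their sites differ in at most two coordinates and $Y_{\xi\eta}=0$. Let $A$ be the zero-one matrix of this relation.

A *line in direction $i$* consists of all sites that agree with a given site outside coordinate $i$. Each line has $MR$ *cells*: for $a\in\mathbb Z_M$ and a slot $r$, the corresponding cell consists of the indices with site on the line, $p_i=a$, and slot $r$. A cell has $M^2q$ elements, and any two distinct elements of it conflict. Each index lies in $D$ cells.

Write $\mathbf 1_g$ for the indicator vector of a cell $g$, and put

$$G:=\sum_{(g,g')}(\mathbf 1_g-\mathbf 1_{g'})(\mathbf 1_g-\mathbf 1_{g'})^\top.$$

Here and below, $(g,g')$ ranges over ordered pairs of cells of a common line.

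**Lemma 13.** *We have $\langle A,Y\rangle=\langle G,Y\rangle=0$ and $\|A\|+\|G\|\le M^{O(1)}\sqrt m$.*

*Proof.* The equality $\langle A,Y\rangle=0$ holds by definition. Let $g,g'$ be cells of a common line, with address coordinates $a,a'$. Summing (4) over the labels gives

$$\mathbf 1_g^\top Y\mathbf 1_{g'}=\sum_{s,s'}B_{(a,s),(a',s')}=M^2,$$

whether or not $a=a'$. Thus each summand of $G$ is orthogonal to $Y$.

Every row of $A$ has at most $(DM^3)^2Rq$ ones. The absolute values in a row of $G$ sum to at most $4DM^3Rq$. Both bounds are $M^{O(1)}$. ∎

### 4.2 A Copositive Cut

The colors give a nonnegative vector new freedom, since it may now use many sites with the same address. We show that a labeling can nevertheless be recovered. We begin with zero-one vectors.

Let $S$ be a set of indices. An index $\xi\in S$ is *defective* if it conflicts with an element of $S$, or if some line through its site has a cell disjoint from $S$.

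**Lemma 14.** *If the system is $\gamma$-unsatisfiable, every set $S$ has at least $M^{-O(1)}|S|$ defective indices.*

*Proof.* Assume that $S$ is nonempty, and let $\Omega$ be the set of sites of its indices. Call $u\in\Omega$ *good* if it carries no defective index. Let $\beta$ be the fraction of $\Omega$ that is not good. A good site $u$ has the following properties.

(a) If $u'\in\Omega$ differs from $u$ in at most two coordinates and $p'_j=p_j$, then $s'_j=s_j$. Otherwise $(B^{\otimes D})_{uu'}=0$, which gives a conflict.

(b) For every slot $r$, the set $S$ contains an index $(u,r,\alpha(u,r))$. Indeed, on the line through $u$ in direction 1, the cell with address coordinate $p_1$ and slot $r$ meets $S$. By (a), it does so at the site $u$.

(c) For every $i$ and $h\in\mathbb Z_M$, the line through $u$ in direction $i$ contains a site $\tau_{i,h}(u)\in\Omega$ whose $i$-th address coordinate is $p_i+h$.

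Fix choices in (b) and (c). If two good sites have the same image under $\tau_{i,h}$, they have the same address and lie on a common line, so they are equal by (a). We can therefore extend each $\tau_{i,h}$ to a permutation of $\Omega$.

Draw $u$ uniformly from $\Omega$, and let $p$ be its address. For $h\in\mathbb Z_M^D$, define a path by

$$u^h_0:=u,\qquad u^h_j:=\tau_{j,h_j}(u^h_{j-1})\quad(1\le j\le D).$$

Each $u_j^h$ is uniform on $\Omega$. If all sites on the path are good, then $u_D^h$ has address $p+h$. Label the node $(p+h,r)$ with $\alpha(u_D^h,r)$ if $u_D^h$ is good, and arbitrarily otherwise.

Suppose that $h$ and $h'$ agree outside coordinate $i$, and that both paths consist of good sites. We claim that $u_j^h$ and $u_j^{h'}$ agree outside coordinate $i$ for every $j$. This holds for $j=0$, and step $j$ changes only coordinate $j$. If $j=i$, there is nothing more to prove. If $j\ne i$, the new sites agree outside $\{i,j\}$ and have the same $j$-th address coordinate. By (a), they also have the same $j$-th color. This proves the claim.

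The indices selected at $u_D^h$ and $u_D^{h'}$ do not conflict, and their sites differ in at most one coordinate. The corresponding entries of $Y$, and hence of $y$, are therefore positive.

It follows that $p+h$ can be faulty only if one of at most $DM$ paths contains a site that is not good. The expected fraction of faulty addresses is thus at most $DM(D+1)\beta$. Lemma 11 gives

$$\beta\ge\frac{\gamma}{60\Delta M^3D(D+1)}.$$

There are at least $\beta|\Omega|\ge\beta|S|/(Rq)$ defective indices. ∎

We pass to arbitrary nonnegative vectors through level sets, as in the usual proof of Cheeger's inequality.

**Lemma 15.** *If the system is $\gamma$-unsatisfiable, then $\|x\|^2\le M^{O(1)}\,x^\top(A+G)x$ for all $x\ge0$.*

*Proof.* For a cell $g$, put

$$w_g:=\sum_{\xi\in g}x_\xi,\qquad\mu_g:=\max_{\xi\in g}x_\xi,\qquad\nu_g:=\sum_{\substack{\xi,\eta\in g\\\xi\ne\eta}}x_\xi x_\eta.$$

Let $S_t:=\{\xi:x_\xi^2>t\}$. A defective index of $S_t$ that has no conflict in $S_t$ is the only element of $S_t$ in each of its cells. Hence the number of defective indices is at most the number of ordered conflicting pairs in $S_t$, plus the number of pairs $(g,g')$ such that $S_t$ meets $g$ and misses $g'$.

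Integrate Lemma 14 over $t>0$. Since $\min\{x_\xi^2,x_\eta^2\}\le x_\xi x_\eta$, we obtain

$$M^{-O(1)}\|x\|^2\le x^\top Ax+\sum_{(g,g')}(\mu_g^2-\mu_{g'}^2)_+.\tag{5}$$

Now $\nu_g\ge w_g(w_g-\mu_g)\ge(w_g^2-\mu_g^2)/2$, so

$$(\mu_g^2-\mu_{g'}^2)_+\le|w_g-w_{g'}|(w_g+w_{g'})+2\nu_{g'}.$$

Counting cells gives

$$\sum_{(g,g')}\nu_{g'}\le DMR\,x^\top Ax,\qquad\sum_{(g,g')}(w_g+w_{g'})^2\le4DM^3Rq\,\|x\|^2.$$

Since $\sum_{(g,g')}(w_g-w_{g'})^2=x^\top Gx$, inequality (5) and Cauchy–Schwarz yield

$$\|x\|^2\le M^{O(1)}\left(x^\top Ax+\|x\|\sqrt{x^\top Gx}\right).$$

The second term on the right is at most $\frac12\|x\|^2+M^{O(1)}x^\top Gx$, and the claim follows. ∎

The next theorem summarizes the construction.

**Theorem 16.** *Fix $\gamma>0$. There are a constant $C_0\ge1$ and a polynomial-time algorithm that maps a system of size $n$ to nonzero rational matrices $X,Y\in\mathbb S^m$, where $Y\ge0$ and $m\ge30n$ depends only on $n$, such that:*

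1. *$\langle X,Y\rangle\le-M^{-C_0}\|X\|\|Y\|$, where $M=\lceil\log_2(30n)\rceil$.*
2. *If the system is satisfiable, then $Y\in\mathcal{CP}$.*
3. *If it is $\gamma$-unsatisfiable, then $X\in\mathcal{COP}$ and $\sigma(Y)\ge M^{-C_0}$.*
4. *For fixed $f_1,\dots,f_n$, each entry of $Y$ depends on at most two coordinates of $b$. If the $f_j$ are linear, $\|Y\|$ does not depend on $b$.*

*Proof.* Take $Y$ from (4), and set $X:=M^{C'}(A+G)-I$, where the integer $C'$ bounds the exponent in Lemma 15. Lemmas 12 and 13 give

$$\langle X,Y\rangle=-m/q,\qquad\|X\|\|Y\|\le M^{O(1)}m.$$

This proves part 1. Part 2 follows from Lemmas 11 and 12. Part 3 follows from Lemma 15, part 1 and (2). Part 4 follows from Lemma 11 and (4). ∎

## 5 Hardness proofs

*Proof of Theorem 2.* Apply Theorem 16 to the systems of Theorem 7, and note that $M=O(\ln m)$.

For part 2, output $X$. In the satisfiable case, $Y\in\mathcal{CP}$ and (2) give $\operatorname{dist}(X,\mathcal{COP})\ge M^{-C_0}\|X\|$. In the other case, $X$ is copositive.

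For part 1, test in polynomial time whether $Y$ is positive semidefinite, and output $Y$ if it is. Otherwise the system is unsatisfiable. In that case, output a fixed rational $5\times5$ doubly nonnegative matrix outside $\mathcal{CP}$ (such matrices are classical, see [4]), padded to order $m$. Its value of $\sigma$ is a positive constant, which is at least $(\ln m)^{-C}$ when $C$ is large enough. ∎

### 5.1 Amplifying the Angle

Tensor squaring nearly doubles a small value of $\sigma^2$. To prove this, we use the Perron–Frobenius theorem for cones [5, Chapter 1, Theorem 3.2]: if a linear map preserves a closed, pointed, full-dimensional convex cone, then its spectral radius is an eigenvalue with an eigenvector in that cone.

**Lemma 17.** *Let $m\ge2$, let $Y\in\mathbb S^m$ be nonzero and entrywise nonnegative, and suppose that $\sigma(Y)^2\ge s$ with $0\le s\le1/2$. Then, for every power of two $L$,*

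$$\sigma(Y^{\otimes L})^2\ge\tfrac12\left(1-(1-2s)^L\right).$$

*Proof.* It suffices to prove $\sigma(Y\otimes Y)^2\ge s':=2s(1-s)$. Indeed, $1-2s'=(1-2s)^2$, so the general case follows by induction.

Normalize $\|Y\|=1$, and let $Z\in\mathbb S^{m^2}$ be completely positive with $\|Z\|\le1$. We bound $\langle Y\otimes Y,Z\rangle$. Averaging $Z$ with its image under the exchange of the two tensor factors preserves this inner product and does not increase the norm. We may thus assume that $Z$ is invariant under the exchange.

Write $Z=\sum_j\operatorname{vec}(K_j)\operatorname{vec}(K_j)^\top$ with nonnegative $m\times m$ matrices $K_j$, and define

$$\Phi:\mathbb S^m\to\mathbb S^m,\qquad\Phi(W):=\sum_jK_jWK_j^\top.$$

Then $\langle U,\Phi(W)\rangle=\langle U\otimes W,Z\rangle$, so $\Phi$ is self-adjoint. It also maps $\mathcal{CP}$ into itself. By Perron–Frobenius, it has an orthonormal eigenbasis $E_1,E_2,\dots$, with eigenvalues $\theta_1\ge\theta_2\ge\cdots$, such that $E_1\in\mathcal{CP}$.

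Since $\theta_i=\langle E_i\otimes E_i,Z\rangle$, Bessel's inequality gives $\theta_1^2+\theta_2^2\le1$. Put $a:=\langle Y,E_1\rangle$. Nonnegativity and (3) give $0\le a\le\sqrt{1-s}$. Therefore,

$$\langle Y\otimes Y,Z\rangle=\langle Y,\Phi(Y)\rangle\le a^2\theta_1+(1-a^2)\theta_2\le(1-s)\theta_1+s\theta_2\le\sqrt{(1-s)^2+s^2}.$$

By (3), this is the required bound. ∎

*Proof of Theorem 3.* Let $Y$ be an output of the reduction in Theorem 2(1), and put $s:=(\ln m)^{-2C}$, which we may assume is at most $1/2$. Let $L\ge1$ be the least power of two with $L\ge s^{-1}\ln(1/\epsilon)$. The matrix $Y^{\otimes L}$ is doubly nonnegative and can be computed in quasi-polynomial time. It is completely positive if $Y$ is. In the other case, Lemma 17 gives

$$\sigma(Y^{\otimes L})\ge\sqrt{(1-\epsilon^2)/2}\ge1/\sqrt2-\epsilon.$$

Quasi-polynomial bounds are closed under composition, so an algorithm distinguishing these cases would imply $\mathrm{NP}\subseteq\mathrm{QP}$. The last assertion follows from $2\cdot0.35<1/\sqrt2$. ∎

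### 5.2 Separable States

A state on $\mathbb C^m\otimes\mathbb C^m$ is a positive semidefinite Hermitian matrix of trace one. It is separable if it is a sum of matrices $vv^*\otimes ww^*$. Gharibian [16] proved that testing separability is NP-hard at inverse polynomial accuracy, whereas the algorithm in [8] handles a fixed absolute Frobenius error in quasi-polynomial time. Relative error behaves differently. We use the correspondence between complete positivity and separability studied by Yu [26] and Tura et al. [25].

**Corollary 18.** *Consider distinguishing separable states $\rho$ from states satisfying $\|\rho-\tau\|\ge\delta\|\rho\|$ for every separable $\tau$. For some constant $C$, this is NP-hard with $\delta=(\ln m)^{-C}$. For every fixed $\delta\in(0,1/2)$, it has no deterministic quasi-polynomial-time algorithm unless $\mathrm{NP}\subseteq\mathrm{QP}$.*

*Proof.* For symmetric $Y\ge0$, define $\rho$ by $\rho_{ij,ij}=\rho_{ij,ji}=Y_{ij}$, with all other entries zero. Then $\rho\succeq0$ and $\|\rho\|\le\sqrt2\|Y\|$.

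If $Y=xx^\top$ with $x\ge0$, then $\rho=\mathbb E[vv^*\otimes vv^*]$, where $v_j$ is $\sqrt{x_j}$ times an independent uniform phase. Thus $Y\in\mathcal{CP}$ implies that $\rho$ lies in the separable cone.

Conversely, let $\tau=\sum_kv_kv_k^*\otimes w_kw_k^*$, and put $Z:=\sum_kz_kz_k^\top\in\mathcal{CP}$, where $(z_k)_i=|(v_k)_i(w_k)_i|$. Then $Z_{ii}=\tau_{ii,ii}$, and

$$\operatorname{Re}\tau_{ij,ji}\le Z_{ij}\le\tfrac12(\tau_{ij,ij}+\tau_{ji,ji}).$$

For $i\ne j$, this implies

$$(Z_{ij}-Y_{ij})^2\le|\tau_{ij,ji}-Y_{ij}|^2+\tfrac12(\tau_{ij,ij}-Y_{ij})^2+\tfrac12(\tau_{ji,ji}-Y_{ij})^2.$$

Summing gives $\|\tau-\rho\|\ge\|Z-Y\|\ge\sigma(Y)\|\rho\|/\sqrt2$. Normalize the trace, and apply Theorems 2 and 3. ∎

## 6 Lower Bound for Semidefinite Approximations

We combine our construction with a method from [13]: after noise, a positive semidefinite function on the Boolean cube is close to a positive semidefinite polynomial of low degree, and bounded independence then gives size lower bounds. Lemmas 20 and 21 are versions of that method with an arbitrarily small noise rate. We prove them in the form we need.

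For a function on $\{0,1\}^n$, degree refers to its Walsh expansion. The averaging operator $T_t$ multiplies the part of degree $j$ by $e^{-tj}$. Expectations and $L^p$ norms use the uniform measure unless indicated otherwise. For matrix-valued $P$, we write $\|P\|_2^2=\mathbb E\|P(b)\|^2$.

We use the following scalar case of a theorem of Mendel and Naor.

**Theorem 19 ([21, Theorem 5.1]).** *There are absolute constants $a_1,a_2,a_3>0$ such that, for $0<t\le1$ and every real function $g$ on $\{0,1\}^n$ with no Walsh coefficients of degree less than $k$,*

$$\|T_tg\|_{4/3}\le a_1\exp(-a_2kt^{a_3})\|g\|_{4/3}.$$

By duality, if $|f|\le1$, then $T_tf$ is within $a_1\exp(-a_2kt^{a_3})$ in $L^4$ of a function of degree less than $k$.

**Lemma 20.** *Let $P:\{0,1\}^n\to\mathbb S^d$ satisfy $0\preceq P\preceq I$, and let $0<t,\eta\le1/4$. There is a function $\Sigma:\{0,1\}^n\to\mathbb S^d$ with positive semidefinite values, of degree at most $(t^{-1}\ln(d/\eta))^{O(1)}$, such that $\|T_tP-\Sigma\|_2\le\eta$.*

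*Proof.* Put $J:=\lceil\log_2(2d/\eta)\rceil$ and $\delta:=t/J$. Define

$$P_0:=P,\qquad U_j:=T_\delta P_j,\qquad P_{j+1}:=4(U_j-U_j^2).$$

All these functions take values between $0$ and $I$. Iterating the identity $T_\delta P_j=U_j^2+P_{j+1}/4$ gives

$$T_tP=\sum_{j<J}4^{-j}T_{(J-1-j)\delta}(U_j^2)+4^{-J}P_J.$$

The last term has $L^2$ norm at most $\eta/2$.

Let $\eta':=\eta/(8d^2)$. By Theorem 19, there are symmetric matrix functions $V_j$ of degree $O(\delta^{-a_3}\ln(1/\eta'))$ whose entries are within $\eta'$ in $L^4$ of those of $U_j$. Hölder's inequality, applied entrywise to

$$U_j^2-V_j^2=U_j(U_j-V_j)+(U_j-V_j)V_j,$$

gives $\|U_j^2-V_j^2\|_2\le3d^2\eta'$. Hence $\Sigma:=\sum_{j<J}4^{-j}T_{(J-1-j)\delta}(V_j^2)$ has the required properties. ∎

A distribution on $\{0,1\}^n$ is *$k$-wise uniform* if any $k$ or fewer coordinates are jointly uniform. It then has the same expectations as the uniform distribution on all functions of degree at most $k$.

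**Lemma 21.** *There is an absolute constant $C_1\ge1$ with the following property. Let $\mathcal K\subseteq\mathcal{COP}$ be a convex cone of semidefinite size at most $N$. Let $Z:\{0,1\}^n\to\mathbb S^m$ have degree at most $d_0$, where $d_0\ge1$, and satisfy $\|Z(b)\|=1$ for all $b$. Suppose that $Z(b)\in\mathcal{CP}$ on the support of a $2k$-wise uniform distribution $\nu$. If $0<\epsilon\le1/4$ and*

$$k\ge\left(\frac{d_0}{\epsilon}\ln\frac{N+1}{\epsilon}\right)^{C_1},$$

*then $\mathbb E\operatorname{dist}(Z(b),\mathcal K^*)\le\epsilon$.*

*Proof.* By (2), it suffices to show that $\mathbb E\langle X(b),Z(b)\rangle\ge-\epsilon$ for any choice of $X(b)\in\mathcal K$ with $\|X(b)\|\le1$.

We first recall the standard factorization argument [17]. After restricting to the joint range of its feasible matrices, the semidefinite representation of $\mathcal K$ is strictly feasible. By semidefinite duality, every affine function that is nonnegative on its feasible set equals $W\mapsto\langle W,Q_0\rangle+c_0$ there, for some $Q_0\succeq0$ and $c_0\ge0$. Thus there are positive semidefinite matrices of order $d\le N+1$ with

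$$\langle X(b),Z(b')\rangle=\langle P(b),Q(b')\rangle\qquad(b\in\{0,1\}^n,\ b'\in\operatorname{supp}\nu).\tag{6}$$

Next we rescale the factors, in the spirit of [9]. Restrict to the joint range of the $Q(b')$. (If they all vanish, take $d=1$, $P=0$ and $Q=1$.) Choose a convex combination $\bar Q$ of them with largest determinant, and apply a congruence so that $\bar Q=I$. First-order optimality gives $\operatorname{tr}Q(b')\le d$. Also, (6) gives $\operatorname{tr}P(b)=\langle P(b),\bar Q\rangle\le1$. Hence $0\preceq P\preceq I$ and $\|Q(b')\|\le d$.

Apply Lemma 20 with $t=\epsilon/(2d_0)$ and $\eta=\epsilon/(2d)$. For a suitable $C_1$, the resulting $\Sigma$ has degree at most $k$. Let $\tilde P$ and $\tilde X$ be the parts of $T_tP$ and $T_tX$ of degree at most $k$. Then $\|\tilde P-\Sigma\|_2\le\eta$. Since $\nu$ is $2k$-wise uniform, we also have $\mathbb E_\nu\|\tilde P-\Sigma\|^2\le\eta^2$.

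By linearity, (6) remains valid for $\tilde X$ and $\tilde P$. Using $d_0\le k$ and $\langle\Sigma,Q\rangle\ge0$, we find

$$\mathbb E\langle X,T_tZ\rangle=\mathbb E\langle\tilde X,Z\rangle=\mathbb E_\nu\langle\tilde X,Z\rangle=\mathbb E_\nu\langle\tilde P,Q\rangle\ge-d\eta=-\epsilon/2.$$

Finally, $\|T_tZ-Z\|_2\le td_0=\epsilon/2$. ∎

*Proof of Theorem 5.* By Gallager's theorem on low-density parity-check codes [15], there is a $\delta_0>0$ such that, for all large multiples $n$ of six, there exists $H\in\mathbb F_2^{n/2\times n}$ with three ones per column, six ones per row, and no nonzero kernel vector of weight at most $\delta_0n$.

Consider the systems $H^\top z=b$. Let $\nu$ be the law of $H^\top z$ for uniform $z$. It is supported on satisfiable right-hand sides. It is also $\lfloor\delta_0n\rfloor$-wise uniform, since any $\lfloor\delta_0n\rfloor$ columns of $H$ are linearly independent. At most $2^{n/2}2^{0.47n}$ vectors lie within Hamming distance $n/10$ of its support. For large $n$, at least half of all right-hand sides therefore give $1/10$-unsatisfiable systems.

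Let $Y(b)$ be the matrix of Theorem 16 with $\gamma=1/10$. Let $L$ be the least power of two with $L\ge M^{2C_0+1}$, and put

$$Z(b):=Y(b)^{\otimes L}/\|Y(b)\|^L.$$

By Theorem 16(4), this function has degree at most $2L$. Its values have norm one, and are completely positive on the support of $\nu$. By Lemma 17, at least half of all $b$ satisfy

$$\sigma(Z(b))^2\ge\tfrac12(1-e^{-2M}).\tag{7}$$

The order of $Z(b)$ is at most $\exp((\ln n)^{C_2})$ for an absolute constant $C_2$.

Given a large $m$, take the largest multiple $n$ of six for which this last bound is at most $m$, and pad $Z(b)$ to order $m$. Set $c:=1/(2C_2)$. Enlarge $\mathcal K$ by adding to it the positive semidefinite cone and the cone of nonnegative symmetric matrices. It remains inside $\mathcal{COP}$, its dual now consists of doubly nonnegative matrices, and its size increases by at most $m+m^2$.

The resulting size $N$ satisfies $\ln(N+1)\le n^{o(1)}$, and $2L\le n^{o(1)}$. For large $m$, Lemma 21 therefore applies with $k=\lfloor\delta_0n/2\rfloor$ and error $\epsilon/4$. Some $b$ satisfying (7) then has $\operatorname{dist}(Z(b),\mathcal K^*)\le\epsilon/2$.

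Let $Y$ be the projection of this $Z(b)$ onto $\mathcal K^*$. Then $\|Y\|\le1$ and, for large $m$,

$$\operatorname{dist}(Y,\mathcal{CP})\ge\sigma(Z(b))-\epsilon/2\ge1/\sqrt2-\epsilon.$$

This matrix has both required properties. ∎

## 7 Conclusion

Unless $\mathrm{NP}\subseteq\mathrm{QP}$, problem (1) has no deterministic polynomial-time or quasi-polynomial-time approximation scheme, even when the error is measured against the whole Frobenius norm of the input. Unconditionally, semidefinite inner approximations of the copositive cone of quasi-polynomial size miss doubly nonnegative matrices at every fixed angle below $45^\circ$ from $\mathcal{CP}$, once $m$ is large.

These are asymptotic worst-case statements with large constants, and they do not concern instances as small as those in [2]. Two questions remain open. Our reduction for a fixed angle takes quasi-polynomial time, and we do not know whether it can be made polynomial. The amplification in Lemma 17 stops at $45^\circ$, and we do not know whether hardness extends to every angle below $90^\circ$.

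## References

[1] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM* 45, 1998.

[2] R. Badenbroek and E. de Klerk. Simulated annealing with hit-and-run for convex optimization: rigorous complexity analysis and practical perspectives for copositive programming. arXiv:1907.02368, 2019.

[3] V. E. Beneš. *Mathematical Theory of Connecting Networks and Telephone Traffic*. Academic Press, 1965.

[4] A. Berman, M. Dür, and N. Shaked-Monderer. Open problems in the theory of completely positive and copositive matrices. *Electron. J. Linear Algebra* 29, 2015.

[5] A. Berman and R. J. Plemmons. *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994.

[6] M. Bodirsky, M. Kummer, and A. Thom. Spectrahedral shadows and completely positive maps on real closed fields. arXiv:2206.06312, 2022.

[7] I. M. Bomze and E. de Klerk. Solving standard quadratic optimization problems via linear, semidefinite and copositive programming. *J. Global Optim.* 24, 2002.

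[8] F. G. S. L. Brandão, M. Christandl, and J. Yard. A quasipolynomial-time algorithm for the quantum separability problem. *STOC*, 2011.

[9] J. Briët, D. Dadush, and S. Pokutta. On the existence of 0/1 polytopes with high semidefinite extension complexity. arXiv:1305.3268, 2013.

[10] P. J. C. Dickinson and L. Gijben. On the computational complexity of membership problems for the completely positive cone and its dual. *Comput. Optim. Appl.* 57, 2014.

[11] I. Dinur and O. Meir. Derandomized parallel repetition via structured PCPs. *Comput. Complexity* 20, 2011.

[12] C. Dwork, U. Feige, J. Kilian, M. Naor, and S. Safra. Low communication 2-prover zero-knowledge proofs for NP. *CRYPTO*, 1992.

[13] Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. Preprint, arXiv:2612.35578, 2026.

[14] U. Feige. A threshold of $\ln n$ for approximating set cover. *J. ACM* 45, 1998.

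[15] R. G. Gallager. *Low-Density Parity-Check Codes*. MIT Press, 1963.

[16] S. Gharibian. Strong NP-hardness of the quantum separability problem. *Quantum Inf. Comput.* 10, 2010.

[17] J. Gouveia, P. A. Parrilo, and R. R. Thomas. Lifts of convex sets and cone factorizations. *Math. Oper. Res.* 38, 2013.

[18] I. Klep, T. Štrekelj, and A. Zalar. A random copositive matrix is completely positive with positive probability. arXiv:2305.16224, 2023.

[19] P. K. Kothari and A. D. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300, 2026.

[20] J. R. Lee, P. Raghavendra, and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. *STOC*, 2015.

[21] M. Mendel and A. Naor. Nonlinear spectral calculus and super-expanders. *Publ. Math. IHÉS* 119, 2014.

[22] K. G. Murty and S. N. Kabadi. Some NP-complete problems in quadratic and nonlinear programming. *Math. Program.* 39, 1987.

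[23] P. A. Parrilo. *Structured Semidefinite Programs and Semialgebraic Geometry Methods in Robustness and Optimization*. PhD thesis, Caltech, 2000.

[24] A. Polishchuk and D. A. Spielman. Nearly-linear size holographic proofs. *STOC*, 1994.

[25] J. Tura, A. Aloy, R. Quesada, M. Lewenstein, and A. Sanpera. Separability of diagonal symmetric states: a quadratic conic optimization problem. *Quantum* 2, 2018.

[26] N. Yu. Separability of a mixture of Dicke states. *Phys. Rev. A* 94, 2016.
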